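# Secret Sharing from Correlated Random Variables with Cheating Participants and Unauthenticated Public Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An honest dealer and $J$ participants observe a finite memoryless source, and the dealer shares a secret by sending one rate-limited public message. We let an unqualified coalition lie during reconstruction, without seeing what the honest participants submit. If the public channel is unauthenticated, the coalition may also rewrite the message. For every source, access structure and positive public rate, we prove that the capacity with cheating detection is either the passive capacity or zero, and we give the exact condition. We do the same for cheating correction, when the channel is authenticated and the honest participants are qualified. The condition is a linear program for an unauthenticated channel, and is multi-letter in general for an authenticated one. We then determine the access structures that resist cheating for all sources. With an authenticated channel, threshold $k$ and $1\le t<k$ cheaters, correction at the passive capacity is possible for all sources if and only if $J\ge k+2t-1$. Hence the honest-majority theorem of Rabin and Ben-Or fails in this model. The bound $J\ge k+t$ is restored if the observations are independent given the dealer's, or if the participants make one short announcement before the dealer speaks.

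## I. Introduction

The secret sharing schemes of Shamir [1] and Blakley [2] require a secure channel from the dealer to each participant. Secret sharing from noisy resources [3]–[5] aims to remove this requirement. In the model of Sultana and Chou [3], the parties have only samples of a correlated source and a one-way, rate-limited public channel. No pre-shared secret is allowed, and the motivating application is two-factor authentication.

That model still relies on two kinds of trust. The public message must arrive unaltered, which is usually ensured with a pre-shared key. The participants must also report their true observations, although an adversary who has compromised one factor has no reason to do so. With secure channels the second issue is well understood, because the dealer can give the participants private authentication keys. Here such keys may not exist. For instance, if all participants observe the dealer's source through identical noisy channels, then no one-way protocol gives one participant a key that is hidden from another.

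This paper determines when correlated randomness can replace secure channels against an active adversary.

### A. Contributions

We study three tasks: detecting cheating over an unauthenticated channel, detecting it over an authenticated channel, and recovering the secret despite cheating over an authenticated channel. Throughout, the dealer is honest, and the cheaters do not see the submissions of the honest participants.

Theorem 1 shows that each task is either impossible or possible at the full passive capacity, and says which case holds. For the third task we assume that the honest participants form a qualified set. The proof does not need a formula for the passive capacity, which is unknown in general. It transforms any passive scheme of length $N$, at the cost of $\mathrm{polylog}\,N$ samples and public bits. In particular, it applies to the explicit schemes of [3]. The condition for the first task is a linear program. The other two conditions are multi-letter, but they become linear programs when each cheating coalition's observation is independent of the dealer's.

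Theorem 2 characterizes the access structures for which the authenticated tasks are possible at the passive capacity for every source. If $t+1$ participants are needed to reconstruct and $t\ge1$ may cheat, then the exact condition for correction is $J\ge 3t$. With secure channels it is $J\ge 2t+1$. For $J<3t$ we construct a source that carries one perfectly shared bit per sample, and for which correction is impossible at every positive rate.

Theorem 3 shows that the obstruction comes from one-way communication. If the participants announce $\mathrm{polylog}\,N$ of their samples on the authenticated channel before the dealer speaks, then the classical bound holds for every source, even if the cheaters announce false values.

The main difficulty is that no honest participant may be able to verify anything alone, so all verification data must be decoded with the help of the cheaters. We send these data through a non-malleable layer. The cheaters must then leave the data intact, destroy them, or replace them without having seen them. The data include samples of the dealer's source, so a replacement can be tested against the honest observations.

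### B. Related works

Secret sharing from noisy resources is studied in [3]–[5], [7], [8], and compound secret-key generation in [6]. The adversary in these works is passive.

With secure channels, cheating detection goes back to Tompa and Woll [10]. Error correction in Shamir's scheme tolerates $t$ cheaters when $J\ge k+2t$ [9]. Rabin and Ben-Or [11] showed that an honest majority suffices for $k=t+1$ if a small error probability is allowed. Algebraic manipulation detection codes [12] protect any linear scheme. They do not cover our setting, in which the source fixes the way a cheater acts on the decoded value.

The closest earlier result is due to Maurer [13] and Maurer and Wolf [14]. For two-party key agreement over an unauthenticated channel, they proved that the key rate is either unchanged or zero, according to a simulatability condition. Theorem 1(a) extends that principle to decoders whose inputs partly come from the adversary. Simulation conditions also govern broadcast from correlated randomness [15]. To our knowledge, Theorem 1(b) and (c) and Theorems 2 and 3 have no counterpart in this literature.

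We use several known tools. Non-malleable codes are from [16], [17]. Protecting the bits of a non-malleable codeword separately is an idea of Coretti, Maurer, Tackmann and Venturi [18]. Lemma 1 uses the amplification technique of Sahai and Vadhan [19], and our hash checks follow Wegman and Carter [20]. The conditions in Proposition 1 are analogous to symmetrizability [21] and overwritability [22] of adversarial channels.

### C. Organization of the paper

Section III defines the problem and Section IV gives the results. The non-malleable layer is stated in Section V and constructed in Section VI. Sections VII–IX prove Theorems 1–3, and Section X lists what remains open.

## II. Notation

Logarithms are in base 2, and $[a]\triangleq\{1,\dots,a\}$. A sequence of length $N$ is written $X^{1:N}$. For $\mathcal B\subseteq[J]$, let $\mathcal B^c\triangleq[J]\setminus\mathcal B$ and $Y_{\mathcal B}\triangleq(Y_j)_{j\in\mathcal B}$. We write $Z\sim Z'$ when $Z$ and $Z'$ have the same distribution. The distance between two distributions is half their $\ell_1$ distance. Implicit constants may depend on the source, the families of sets defined below and the public rate, but not on $N$.

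## III. Problem Statement

Fix a memoryless source $p_{XY_{[J]}}$ on finite alphabets, with $p_X(x)>0$ for all $x\in\mathcal X$. The dealer observes $X^{1:N}$ and Participant $j$ observes $Y_j^{1:N}$. We are given three nonempty families of subsets of $[J]$:

- the qualified sets $\mathbb A$, closed under taking supersets;
- the sets $\mathbb U\subseteq 2^{[J]}\setminus\mathbb A$ that must learn nothing, closed under taking subsets;
- the coalitions $\mathbb B\subseteq\mathbb U$ that may cheat, closed under taking subsets.

The public rate is $R_p\in(0,+\infty]$.

**Definition 1.** A scheme of length $N$ has a randomized encoder that maps $X^{1:N}$ to a public message $M$ and a secret $S$. The message lies in a finite set of size at most $2^{NR_p}$, and the secret lies in a finite set $\mathcal S$. For each $\mathcal A\in\mathbb A$, a decoder $g_{\mathcal A}$ maps $(M,Y_{\mathcal A}^{1:N})$ to $\mathcal S\cup\{\bot\}$, where $\bot$ denotes rejection.

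**Definition 2.** A rate $R_s$ is achievable if there are schemes, one for each large $N$, with $\liminf \frac1N\log|\mathcal S|\ge R_s$ and

$$\max_{\mathcal A\in\mathbb A}\mathbb P[g_{\mathcal A}(M,Y_{\mathcal A}^{1:N})\ne S]\to0\quad\text{(reliability)},\tag{1}$$

$$\max_{\mathcal U\in\mathbb U}I(S;MY_{\mathcal U}^{1:N})\to0\quad\text{(security)},\tag{2}$$

$$\log|\mathcal S|-H(S)\to0\quad\text{(uniformity)}.\tag{3}$$

The passive capacity $C_s$ is the supremum of the achievable rates.

This is the model of [3], with local randomness at the dealer. We omit $R_p$ from the notation for capacities.

**Definition 3.** An *attack* by $\mathcal B\in\mathbb B$ is a randomized map from $(M,Y_{\mathcal B}^{1:N})$ to a pair $(\widetilde M,\widetilde Y_{\mathcal B}^{1:N})$ over the same alphabets. We set $\widetilde Y_j^{1:N}\triangleq Y_j^{1:N}$ for $j\notin\mathcal B$. The attack is *authenticated* if $\widetilde M=M$. Consider the requirements

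$$\sup\ \max_{\mathcal A\in\mathbb A}\mathbb P\big[g_{\mathcal A}(\widetilde M,\widetilde Y_{\mathcal A}^{1:N})\notin\{S,\bot\}\big]\to0\quad\text{(detection)},\tag{4}$$

$$\sup\ \mathbb P\big[g(M,\widetilde Y_{[J]}^{1:N})\ne S\big]\to0\quad\text{(correction)},\tag{5}$$

where $g$ is an additional decoder, and the suprema are over $\mathcal B\in\mathbb B$ and its attacks. We define three capacities by adding one requirement to (1)–(3):

- $C^{\rm un}$ requires (4) for all attacks;
- $C^{\rm det}$ requires (4) for authenticated attacks;
- $C^{\rm cor}$ requires (5) for authenticated attacks.

The decoders do not know $\mathcal B$. All three capacities are at most $C_s$, and by [23], [24],

$$C_s\le I(X;Y_{\mathcal A}|Y_{\mathcal U}),\qquad \mathcal A\in\mathbb A,\ \mathcal U\in\mathbb U.\tag{6}$$

Since $\mathcal B$ may submit a constant, (5) forces $\mathcal B^c$ to be able to recover the secret. For correction it is therefore natural to assume

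$$\mathcal B^c\in\mathbb A\quad\text{for all }\mathcal B\in\mathbb B.\tag{7}$$

In the *threshold setting*, with $1\le t<k\le J$, the family $\mathbb A$ consists of the sets of size at least $k$, $\mathbb U$ of all other sets, and $\mathbb B$ of the sets of size at most $t$. Then (7) reads $J\ge k+t$.

## IV. Main Results

### A. Secret Sharing

For a distribution $q$ on $\mathcal X^n$, the *$(n,q)$-source* is the pair $(X^{1:n},Y_{[J]}^{1:n})$ with distribution $q\cdot p_{Y_{[J]}|X}^{\otimes n}$. Such distributions arise when the source is conditioned on a message from the dealer.

**Definition 4.** A *forgery* by $\mathcal B$ at $(n,q)$ is a channel from $Y_{\mathcal B}^{1:n}$ to $(\widetilde X^{1:n},\widetilde Y_{\mathcal B}^{1:n})$, applied to the $(n,q)$-source. Again $\widetilde Y_j^{1:n}\triangleq Y_j^{1:n}$ for $j\notin\mathcal B$.

The coalition $\mathcal B$ *deceives* $\mathcal A$ at $(n,q)$ if some forgery by $\mathcal B$ satisfies

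$$(\widetilde X^{1:n},\widetilde Y_{\mathcal A}^{1:n})\sim(X^{1:n},Y_{\mathcal A}^{1:n}).\tag{8}$$

The coalitions $\mathcal B$ and $\mathcal B'$ are *confusable* at $(n,q)$ if they have forgeries such that

$$(X^{1:n},\widetilde X^{1:n},\widetilde Y_{[J]}^{1:n})\text{ under }\mathcal B\ \sim\ (\widetilde X^{1:n},X^{1:n},\widetilde Y_{[J]}^{1:n})\text{ under }\mathcal B'.\tag{9}$$

For fixed $(n,q)$, both conditions are linear feasibility problems.

**Theorem 1.**

(a) If no $\mathcal B\in\mathbb B$ deceives any $\mathcal A\in\mathbb A$ at $(1,p_X)$, then $C^{\rm un}=C_s$. Otherwise $C^{\rm un}=0$.

(b) If for every $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb B$ there is some $(n,q)$ at which $\mathcal B$ does not deceive $\mathcal A$, then $C^{\rm det}=C_s$. Otherwise $C^{\rm det}=0$.

(c) Assume (7). If for every two distinct $\mathcal B,\mathcal B'\in\mathbb B$ there is some $(n,q)$ at which they are not confusable, then $C^{\rm cor}=C_s$. Otherwise $C^{\rm cor}=0$.

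When the relevant condition holds, any sequence of passive schemes of positive rate can be transformed into one that performs the task, with the same secret. The transformation adds $\mathrm{polylog}\,N$ samples and public bits, and $2^{-\Omega(\log^2N)}$ to the error probability and the leakage. It uses $N\,\mathrm{polylog}\,N$ operations, besides one call to the passive encoder and at most $|\mathbb B|$ calls to passive decoders per reconstruction.

*Proof.* See Section VII, which uses the auxiliary result of Section V. ∎

**Corollary 1.** Suppose that for all $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb B$,

$$I(Y_{\mathcal A\setminus\mathcal B};Y_{\mathcal B}|XY_{\mathcal A\cap\mathcal B})<I(X;Y_{\mathcal A}|Y_{\mathcal B}).\tag{10}$$

Then $C^{\rm un}=C^{\rm det}=C_s$, and also $C^{\rm cor}=C_s$ if (7) holds. The same conclusions hold whenever $Y_1,\dots,Y_J$ are independent given $X$, and whenever $\mathbb A=\{[J]\}$.

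*Proof.* Write $Y\triangleq Y_{\mathcal A\setminus\mathcal B}$, $W\triangleq Y_{\mathcal A\cap\mathcal B}$ and $Z\triangleq Y_{\mathcal B}$. If $\mathcal B$ deceives $\mathcal A$ at $(1,p_X)$, then $I(XW;Y)\le I(Z;Y)$ by data processing. Since $W$ is part of $Z$,

$$I(X;Y_{\mathcal A}|Z)=I(XZ;Y)-I(Z;Y)\le I(XZ;Y)-I(XW;Y)=I(Z;Y|XW),$$

which contradicts (10). Taking a marginal in (9) shows that if $\mathcal B$ and $\mathcal B'$ are confusable, then $\mathcal B$ deceives $\mathcal B'^c$. Hence Theorem 1 applies.

In the two special cases the left side of (10) is zero. So either (10) holds for all pairs, or $C_s=0$ by (6). ∎

**Example 1.** Let $X$ be binary and $R_p=+\infty$. Let $\mathbb A=\{[J]\}$, and let $\mathbb U=\mathbb B$ consist of all other sets. By Corollary 1 and [3, Cor. 1], every source has

$$C^{\rm un}=\min_{\mathcal U\subsetneq[J]}I(X;Y_{[J]}|Y_{\mathcal U}).$$

Thus two-factor authentication loses no rate when the adversary controls one factor and the public channel.

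Next, consider the threshold setting with $R_p=+\infty$, a binary $X$, and $Y_1,\dots,Y_J$ independent and identically distributed given $X$. By [3, Prop. 1] and (6), $C_s=I(X;Y_k|Y_{[k-1]})$. This is also the value of $C^{\rm cor}$ whenever $J\ge k+t$.

The conditions in Theorem 1(b) and (c) are single-letter when the cheaters have no information about $X$. For a channel $K$ from $\mathcal Y_{\mathcal B}\times\mathcal X$ to $\mathcal Y_{\mathcal B}$, let $W_K(\cdot|x,\tilde x)$ be the distribution of $\widetilde Y_{[J]}$ when $X=x$ and $\mathcal B$ applies $K$ to $(Y_{\mathcal B},\tilde x)$.

**Proposition 1.** Assume that $Y_{\mathcal B}$ is independent of $X$ for every $\mathcal B\in\mathbb B$. Then $\mathcal B$ deceives $\mathcal A$ at every $(n,q)$ if and only if it has a channel $K$ with

$$W_K(y_{\mathcal A}|x,\tilde x)=p(y_{\mathcal A}|\tilde x)\quad\text{for all }x,\tilde x,y_{\mathcal A}.\tag{11}$$

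The coalitions $\mathcal B,\mathcal B'$ are confusable at every $(n,q)$ if and only if they have channels $K,K'$ with

$$W_K(\cdot|x,x')=W_{K'}(\cdot|x',x)\quad\text{for all }x,x'.\tag{12}$$

*Proof.* Given (11) or (12), the coalition draws $\widetilde X^{1:n}$ from $q$, independently of everything else, and applies its channel letter by letter. This gives (8) or (9).

Conversely, let $q$ be uniform on the constant words, and identify such a word with its letter. Under (8) or (9), the forged word also has distribution $q$. Call its letter $\widetilde X$. By the independence assumption, the $Y_{\mathcal B}^i$ are independent and identically distributed, and $(Y_{\mathcal B}^{1:n},\widetilde X,\widetilde Y_{\mathcal B}^{1:n})$ is independent of $X$.

Let $T$ be an independent uniform index in $[n]$, and let $\mu_n$ be the distribution of $(\widetilde X,Y_{\mathcal B}^T,\widetilde Y_{\mathcal B}^T)$. The variables at index $T$ have joint distribution

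$$|\mathcal X|^{-1}\,\mu_n(\tilde x,y_{\mathcal B},\tilde y_{\mathcal B})\,p(y_{\mathcal B^c}|x,y_{\mathcal B}).$$

Moreover, $I(\widetilde X;Y_{\mathcal B}^T)\le\frac1n I(\widetilde X;Y_{\mathcal B}^{1:n})\le\frac1n\log|\mathcal X|$. Hence every limit point of $\mu_n$ has the form $|\mathcal X|^{-1}p(y_{\mathcal B})K(\tilde y_{\mathcal B}|y_{\mathcal B},\tilde x)$. Restrict (8) or (9) to index $T$ and pass to the limit along a subsequence, common to both coalitions in the second case. This gives (11) or (12). ∎

The next theorem identifies the worst case over all sources.

**Theorem 2.** Fix $\mathbb A,\mathbb U,\mathbb B$ and $R_p$.

(a) $C^{\rm det}=C_s$ for every source if and only if every $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb B$ satisfy $\mathcal B\subseteq\mathcal A$ or $\mathcal A\setminus\mathcal B\in\mathbb A$.

(b) $C^{\rm cor}=C_s$ for every source if and only if

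$$(\mathcal B\cup\mathcal B')^c\in\mathbb A\quad\text{for all }\mathcal B,\mathcal B'\in\mathbb B\text{ with }\mathcal B\cap\mathcal B'\ne\emptyset.\tag{13}$$

If either condition fails, there is a source with binary $X$ for which $C_s=1$ and the corresponding active capacity is zero.

*Proof.* See Section VIII. ∎

The largest union of two intersecting sets of size at most $t$ has $\min(2t-1,J)$ elements. This gives the following.

**Corollary 2.** In the threshold setting, $C^{\rm cor}=C_s$ for every source if and only if $J\ge k+2t-1$. For $k=t+1$ the condition is $J\ge3t$.

Finally, we add one round to the authenticated model. Before the dealer speaks, each participant publishes some prescribed samples. A cheater may publish arbitrary values, and may do so after seeing the other announcements. The announcements are available to the decoders and to the attacker. In (2), the set $\mathcal U$ also sees the honest announcements of the other participants.

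**Theorem 3.** With one such round of $\mathrm{polylog}\,N$ bits, for every source, every rate below the one-way capacity $C_s$ is achievable with detection. If (7) holds, it is also achievable with correction.

*Proof.* See Section IX. ∎

In the threshold setting, the resulting bound $J\ge k+t$ is optimal. If $J<k+t$, then $t$ cheaters can announce honestly and later submit a constant, so correction would allow a set in $\mathbb U$ to recover the secret.

### B. Application to Secret-Key Generation

Let $J=2$, $\mathbb A=\{\{1\},\{1,2\}\}$ and $\mathbb U=\mathbb B=\{\emptyset,\{2\}\}$. Then $C_s$ is the one-way rate-limited secret-key capacity of [25], with Participant 2 as the eavesdropper. When $C_s>0$, the proof of Corollary 1 shows that only the pair $(\{1\},\{2\})$ can violate the condition in Theorem 1(a).

Hence $C^{\rm un}=C_s$ unless some channel from $Y_2$ to $\widetilde X$ gives $(\widetilde X,Y_1)\sim(X,Y_1)$, in which case $C^{\rm un}=0$. This is the one-way, rate-limited form of the theorem of [13], [14]. Whenever no such channel exists, the key generation scheme of [3] can be made to work with neither a pre-shared secret nor an authenticated channel.

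**Example 2.** Let $Y_1$ be a uniform bit. Obtain $X$ and $Y_2$ from it through independent binary symmetric channels with crossover probabilities $a$ and $b$, where $0<b\le a<1/2$. Then $C_s>0$. Participant 2 can add noise to imitate $X$, so $C^{\rm un}=0$. The decoders can ignore Participant 2, so $C^{\rm det}=C_s$.

This example also shows that $n$ in Theorem 1(b) cannot be bounded in terms of the alphabet sizes. Fix $n$ and $b$, and let $P$ be the invertible transition matrix from $Y_1^{1:n}$ to $Y_2^{1:n}$. Let $q_Y$ be the distribution of $Y_1^{1:n}$ in the $(n,q)$-source, and set

$$K(x|z)\triangleq q(x)\sum_yP^{-1}(z,y)\frac{p(y|x)}{q_Y(y)}.$$

The rows of $K$ sum to one, and $K$ solves the linear equations (8) for $\mathcal A=\{1\}$. As $a\to1/2$, the ratio tends to 1 uniformly in $q$, so $K$ is eventually nonnegative. Thus, for $a$ close enough to $1/2$, $\{2\}$ deceives $\{1\}$ at $(n,q)$ for every $q$.

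## V. Auxiliary Result

We now consider the transmission of a short message $m\in\{0,1\}^L$ chosen by the dealer. The dealer uses fresh samples and publishes a string $T$. Each $\mathcal A\in\mathbb A$ applies a decoder $d_{\mathcal A}$, with values in $\{0,1\}^L\cup\{\bot\}$, to $T$ and its samples.

The *view* $V_{\mathcal U}$ of a set $\mathcal U$ consists of $T$ and its samples. An *action* of a coalition consists of replacements for $T$ and for its samples, possibly together with other data.

**Theorem 4.** Assume $C_s>0$. For all $L\ge1$ and $\epsilon\in(0,1/2)$, there is such a protocol whose number of samples, number of public bits and running time are polynomial in $L$ and $\log(1/\epsilon)$, and which has the following properties.

(i) Without an attack, each $d_{\mathcal A}$ outputs $m$ with probability at least $1-\epsilon$, for every $m$.

(ii) For each $\mathcal U\in\mathbb U$ there is a distribution $Q_{\mathcal U}$ that is within distance $\epsilon$ of the distribution of $V_{\mathcal U}$ for every $m$.

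(iii) Fix $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb U$. There are distributions $D_{v,a}$ on $\{0,1\}^L\cup\{\bot,\mathsf{same}\}$, indexed by views and actions, with the following property. For every $m$ and every channel $\pi$ from views to actions, the triple (view, action, output of $d_{\mathcal A}$) is within distance $\epsilon$ of the result of this *ideal experiment*:

1. Draw $v$ from $Q_{\mathcal B}$, then $a$ from $\pi(\cdot|v)$, then $d$ from $D_{v,a}$.
2. Let the output be $m$ if $d=\mathsf{same}$, and $d$ otherwise.

The distributions $Q_{\mathcal B}$ and $D_{v,a}$ depend on neither $m$ nor $\pi$. We can therefore apply (iii) conditionally on any variables that are independent of the protocol's samples and randomness, even if $m$ and the attack both depend on them.

## VI. Proof of Theorem 4

We encode $m$ with a non-malleable code and share each bit of the codeword in a separate run of a passive scheme. A coalition learns almost nothing about the codeword, and the runs are independent given its view and the codeword. Its attack therefore acts on each bit separately.

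### A. Preliminary Results

A *$\delta$-scheme* is a protocol for one bit $c$ with two properties. First, each qualified set outputs a bit that differs from $c$ with probability at most $\delta$, for both values of $c$. Second, for each $\mathcal U\in\mathbb U$, the views for $c=0$ and $c=1$ are within distance $\delta$.

**Lemma 1.** If $C_s>0$, then for every $\delta\in(0,1/2)$ there is a $\delta$-scheme that uses $O(\log^3(1/\delta))$ samples, public bits and operations.

*Proof.* Take passive schemes of positive rate, identify $\mathcal S$ with $[|\mathcal S|]$, and publish $(M,c\oplus(S\bmod2))$. By (1)–(3) and Pinsker's inequality, this is a $\frac1{24}$-scheme for some fixed length.

Given a $\delta$-scheme, write $c=c_1\oplus c_2$ with $c_1$ uniform, and share $c_1$ and $c_2$ in independent runs. The error probability is at most $2\delta$. If $P_0,P_1$ are the distributions of the original view, the two new distributions differ by $\frac12(P_0-P_1)\otimes(P_0-P_1)$. Their distance is thus at most $\delta^2$.

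Now repeat this three times independently and decode by majority. The error probability is at most $12\delta^2$, and the distance is at most $3\delta^2$. So six runs of a $\delta$-scheme give a $12\delta^2$-scheme. After $i$ iterations, the size is $O(6^i)$ and the parameter is at most $2^{-2^i}$. The lemma follows because $\log6<3$. ∎

A function $f:\{0,1\}^\ell\to\{0,1\}^\ell$ is *bitwise* if $f(c)=(f_1(c_1),\dots,f_\ell(c_\ell))$.

**Lemma 2** ([17]; see also [16])**.** For all $L$ and $\eta\in(0,1/2)$, there are an explicit randomized encoder $\mathrm{Enc}:\{0,1\}^L\to\{0,1\}^\ell$ and a decoder $\mathrm{Dec}:\{0,1\}^\ell\to\{0,1\}^L\cup\{\bot\}$ with $\mathrm{Dec}(\mathrm{Enc}(m))=m$. The length $\ell$ and the running times are polynomial in $L$ and $\log(1/\eta)$. For every bitwise $f$ there is a distribution $D_f$ on $\{0,1\}^L\cup\{\bot,\mathsf{same}\}$ such that, for every $m$, $\mathrm{Dec}(f(\mathrm{Enc}(m)))$ is within distance $\eta$ of $D_f$ with $\mathsf{same}$ replaced by $m$.

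### B. Proof of Properties (i)–(iii)

Take $\eta\triangleq\epsilon/2$ and $\delta\triangleq\epsilon/(2\ell)$. The dealer computes $c=\mathrm{Enc}(m)$ and shares $c_1,\dots,c_\ell$ in independent runs of a $\delta$-scheme. The decoder $d_{\mathcal A}$ decodes each run and applies $\mathrm{Dec}$. Property (i) follows from the union bound.

Fix $\mathcal B\in\mathbb U$. In a run that carries the bit $b$, write the joint distribution of the view of $\mathcal B$ and the samples of $\mathcal B^c$ as $P_b(v)P_b(y|v)$. Define $P_b(\cdot|v)$ arbitrarily where $P_b(v)=0$. In every run, replace this distribution by

$$P_0(v)P_b(y|v).$$

This changes the whole experiment by a distance of at most $\ell\delta=\epsilon/2$. The view $v=(v_1,\dots,v_\ell)$ now has distribution $Q_{\mathcal B}\triangleq P_0^{\otimes\ell}$, which proves (ii). The view and the action are also independent of $c$.

Condition on $(v,a)$ in the modified experiment. Given $c$, the honest samples of different runs are independent, and those of run $i$ have distribution $P_{c_i}(\cdot|v_i)$. The bit that $\mathcal A$ decodes in run $i$ depends only on these samples and on $a$. The decoded word is therefore obtained by sending the bits of $c$ through independent binary channels determined by $(v,a)$.

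Every binary channel is a mixture of the four functions from $\{0,1\}$ to $\{0,1\}$. Hence the decoded word is distributed as $f(c)$, where $f$ is a random bitwise function, independent of $c$, whose distribution depends only on $(v,a)$. Let $D_{v,a}$ be the average of $D_f$. Lemma 2 gives (iii), with total distance at most $\epsilon/2+\eta=\epsilon$. ∎

## VII. Proof of Theorem 1

If $C_s=0$ there is nothing to prove, so assume $C_s>0$.

### A. Preliminary Results

At fixed $(n,q)$, the distributions that a coalition can produce by forgeries form a compact convex set. We use separating hyperplanes to obtain one test for each pair in the theorem. In this subsection, $X$, $\widetilde X$, $Y$ and $\widetilde Y$ denote blocks of length $n$.

*Detection tests.* Suppose that $\mathcal B$ does not deceive $\mathcal A$ at $(n,q)$. Then there are a function $\varphi$ with values in $[-1,1]$ and a constant $\gamma>0$ such that

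$$\mathbb E\,\varphi(X,Y_{\mathcal A})\ge\gamma,\qquad \mathbb E\,\varphi(\widetilde X,\widetilde Y_{\mathcal A})\le-\gamma\ \text{ for every forgery by }\mathcal B.\tag{14}$$

*Correction tests.* Suppose that $\mathcal B$ and $\mathcal B'$ are not confusable at $(n,q)$. Then there are $\varphi$ and $\gamma$ as above such that

$$\begin{aligned}\mathbb E\,\varphi(X,\widetilde X,\widetilde Y_{[J]})&\le-\gamma&&\text{for every forgery by }\mathcal B,\\ \mathbb E\,\varphi(\widetilde X,X,\widetilde Y_{[J]})&\ge\gamma&&\text{for every forgery by }\mathcal B'.\end{aligned}\tag{15}$$

The next lemma shows that a coalition gains nothing by forging many blocks jointly.

**Lemma 3.** Let $|\phi|\le1$, and suppose that $\mathbb E\,\phi(X,\widetilde X,\widetilde Y_{[J]})\le-\gamma$ for every forgery by $\mathcal B$ at $(n,q)$. Take $\lambda$ independent copies $(X_i,Y_{[J],i})$ of the $(n,q)$-source. Suppose that $(\widetilde X_i,\widetilde Y_{\mathcal B,i})_{i\in[\lambda]}$ is generated from $(Y_{\mathcal B,i})_{i\in[\lambda]}$ and independent randomness. Then

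$$\mathbb P\Big[\sum_{i=1}^\lambda\phi(X_i,\widetilde X_i,\widetilde Y_{[J],i})\ge0\Big]\le2e^{-\lambda\gamma^2/8}.$$

*Proof.* Define

$$\psi(z)\triangleq\max_{\tilde x,\tilde y_{\mathcal B}}\mathbb E\big[\phi(X,\tilde x,(\tilde y_{\mathcal B},Y_{\mathcal B^c}))\,\big|\,Y_{\mathcal B}=z\big].$$

Choosing a maximizer for each $z$ is a forgery, so $\mathbb E\,\psi(Y_{\mathcal B})\le-\gamma$. By Hoeffding's inequality, $\sum_i\psi(Y_{\mathcal B,i})\le-\lambda\gamma/2$ except with probability $e^{-\lambda\gamma^2/8}$.

Now condition on all the $Y_{\mathcal B,i}$ and all the forged values. The terms of the sum are independent, and term $i$ has mean at most $\psi(Y_{\mathcal B,i})$. A second application of Hoeffding's inequality completes the proof. ∎

### B. Coding Scheme

Let $\lambda\triangleq\lceil\log^2N\rceil$, $\epsilon\triangleq2^{-\lambda}$ and $\mathbb F\triangleq\mathrm{GF}(2^\lambda)$. By (1)–(3) and Fano's inequality, passive schemes have $\log|\mathcal S|=O(N)$. Write a secret as $s=(s_1,\dots,s_\nu)\in\mathbb F^\nu$ with $\nu=O(N)$, and define

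$$h_r(s)\triangleq\sum_{i=1}^{\nu}s_ir^i,\qquad r\in\mathbb F.$$

For $s\ne s'$, any $z\in\mathbb F$ and a uniform $r$, counting the roots of a nonzero polynomial gives

$$\mathbb P[h_r(s')-h_r(s)=z]\le\nu2^{-\lambda}.\tag{16}$$

For parts (a) and (b), fix a detection test for each pair $(\mathcal A,\mathcal B)$. In part (a), all tests use $(1,p_X)$. For part (c), fix an order on $\mathbb B$ and a correction test for each pair $\mathcal B<\mathcal B'$.

*Encoding.* The dealer uses three disjoint sets of samples.

1. On the *main samples*, it runs the passive encoder and obtains $(M_0,S)$.
2. For each test, with parameters $(n,q)$, let $\rho\triangleq\max_x q(x)/p_X^{\otimes n}(x)$. The dealer takes $\lceil2\rho\lambda\rceil$ fresh blocks of $n$ *test samples*. It flags each block independently, with probability $q(x)/(\rho\,p_X^{\otimes n}(x))$ when its value is $x$. The first $\lambda$ flagged blocks are *selected*. In part (a) there are no flags, and the first $\lambda$ blocks are selected.
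3. It draws $r$ uniformly from $\mathbb F$ and forms the message $m\triangleq(r,h_r(S),\xi)$, where $\xi$ lists its own observations on all selected blocks. It sends $m$ by the protocol of Theorem 4 on the remaining samples, which produces a string $T$.

The public message consists of $M_0$, the flags and $T$.

Each block is flagged with probability $1/\rho$. So some test has fewer than $\lambda$ flagged blocks only with probability $2^{-\Omega(\lambda)}$. In that case its first $\lambda$ blocks are selected, and we count an error. Otherwise, given the flags, the selected blocks of a test are independent copies of its $(n,q)$-source, independent of all other samples.

*Decoding for detection.* The set $\mathcal A$ proceeds as follows.

1. It applies $d_{\mathcal A}$ and rejects if the result is $\bot$. Otherwise it parses the result as $(\hat r,\hat\tau,\hat\xi)$.
2. For each $\mathcal B\in\mathbb B$, it sums the function $\varphi$ of the pair $(\mathcal A,\mathcal B)$ over the selected blocks, using $\hat\xi$ and the submitted samples. It rejects unless all these sums are positive.
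3. It computes $\hat S$ with the passive decoder. It outputs $\hat S$ if $\hat S\neq\bot$ and $h_{\hat r}(\hat S)=\hat\tau$, and rejects otherwise.

*Decoding for correction.* For (1) we keep the passive decoders. The decoder $g$ proceeds as follows.

1. For each $\mathcal B\in\mathbb B$, let $m_{\mathcal B}$ be the output of $d_{\mathcal B^c}$. Eliminate $\mathcal B$ if $m_{\mathcal B}=\bot$.
2. For every pair $\mathcal B<\mathcal B'$ whose messages are distinct and different from $\bot$, sum its function $\varphi$ over the selected blocks. The first argument is read from $m_{\mathcal B}$, the second from $m_{\mathcal B'}$, and the third from the submitted samples. Eliminate $\mathcal B'$ if the sum is negative, and eliminate $\mathcal B$ otherwise.
3. Read $(\hat r,\hat\tau)$ from the message of any coalition that was never eliminated. Run the passive decoder of each $\mathcal B^c$, and output any result $\hat S$ with $h_{\hat r}(\hat S)=\hat\tau$. If there is no such coalition or no such result, output $\bot$.

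### C. Coding Scheme Analysis

*1) Rates and reliability.* The message $m$ has $O(\lambda)$ bits. Steps 2 and 3 of the encoder therefore use $\mathrm{polylog}\,N$ samples and public bits. Since $R_p>0$, we can take $N-\mathrm{polylog}\,N$ main samples and respect both the length $N$ and the budget $NR_p$. The secret rate is unchanged in the limit, and hashing takes $N\,\mathrm{polylog}\,N$ operations.

Without an attack, $m$ is decoded correctly except with probability $\epsilon$. By (14) and Hoeffding's inequality, the detection sums are positive except with probability $2^{-\Omega(\lambda)}$. This proves (1).

*2) Security and uniformity.* The secret is that of the passive scheme, so (3) holds. Let $O_{\mathcal U}$ consist of $M_0$, the flags, and the main and test samples of $\mathcal U$. The test samples and flags are independent of the main part, so $I(S;O_{\mathcal U})$ is the leakage of the passive scheme. By the Markov chain $(S,O_{\mathcal U})-m-V_{\mathcal U}$,

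$$I(S;O_{\mathcal U}V_{\mathcal U})\le I(S;O_{\mathcal U})+I(m;V_{\mathcal U}).$$

By Theorem 4(ii), the distribution of $V_{\mathcal U}$ and each of its conditional distributions given $m$ are within distance $\epsilon$ of $Q_{\mathcal U}$. The view has $\mathrm{polylog}\,N$ bits. Continuity of entropy [26, Lemma 2.7] then gives $I(m;V_{\mathcal U})=2^{-\Omega(\lambda)}$, which proves (2).

*3) Detection.* Fix $\mathcal A$ and an attack by $\mathcal B$, and regard the entire output of the attack as the action. Condition on the main and test samples, the flags, $M_0$, $S$ and $r$. These determine $m$, and the attack becomes a channel from $V_{\mathcal B}$ to actions that depends on them only through $O_{\mathcal B}$.

By Theorem 4(iii), we may pass to the ideal experiment at a cost of $\epsilon$. There,

$$(v,a,d)\ \text{is generated from }O_{\mathcal B}\text{ and independent randomness.}\tag{17}$$

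If $d=\bot$, the decoder rejects.

If $d=\mathsf{same}$, a wrong output requires $\hat S\ne S$ and $h_r(\hat S)=h_r(S)$. By (17), $r$ is independent of $(S,\hat S)$. So this event has probability at most $\nu2^{-\lambda}$ by (16).

If $d\in\{0,1\}^L$, acceptance requires a positive sum in the test of $(\mathcal A,\mathcal B)$, with $\hat\xi$ read from $d$. The attack cannot change which blocks are selected, since they are fixed in part (a) and the flags are authenticated in part (b). Condition on the flags. By (17), $\hat\xi$ and the submitted samples of $\mathcal B$ depend on the selected blocks of this test only through the observations of $\mathcal B$. Give $\hat\xi$ a fixed value when $d\notin\{0,1\}^L$. Then (14) and Lemma 3 bound the probability of this case, together with acceptance, by $2^{-\Omega(\lambda)}$.

These bounds do not depend on the attack, so (4) holds.

*4) Correction.* Fix an authenticated attack by $\mathcal B$. The set $\mathcal B^c$ is honest, and it is qualified by (7). So $m_{\mathcal B}=m$ except with probability $\epsilon$.

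Fix $\mathcal B'\ne\mathcal B$. Let $\mathcal E$ be the event that $m_{\mathcal B'}\notin\{m,\bot\}$ and that the test of this pair, run with $m$ in place of $m_{\mathcal B}$, eliminates $\mathcal B$. Pass to the ideal experiment for the decoder $d_{\mathcal B'^c}$. There, $\mathcal E$ requires $m_{\mathcal B'}=d\in\{0,1\}^L$, and (17) holds.

If $\mathcal B<\mathcal B'$, apply Lemma 3 with $\phi=\varphi$. If $\mathcal B'<\mathcal B$, apply it with $\phi(x,\tilde x,\tilde y)=-\varphi(\tilde x,x,\tilde y)$. In both cases (15) gives the hypothesis of the lemma, so $\mathbb P[\mathcal E]=2^{-\Omega(\lambda)}$.

Take a union bound over $\mathcal B'$. Except with probability $2^{-\Omega(\lambda)}$, the coalition $\mathcal B$ is never eliminated, and every coalition whose message differs from $m$ is eliminated. The last step then uses the true pair $(r,h_r(S))$. The passive decoder of $\mathcal B^c$ returns $S$, except with the passive error probability. By (16) and (17), the probability that a different candidate has the same hash is $2^{-\Omega(\lambda)}$. This proves (5).

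### D. Converse

**Lemma 4.** Consider encoders that satisfy (2) and (3), with $|\mathcal S|\ge2$. Let $\mathcal A\in\mathbb A$ and $\mathcal B,\mathcal B'\in\mathbb B$.

(a) If $\mathcal B$ deceives $\mathcal A$ at $(1,p_X)$, then no decoders for $\mathcal A$ are reliable and satisfy (4) for all attacks by $\mathcal B$.

(b) If $\mathcal B$ deceives $\mathcal A$ at every $(n,q)$, then the same holds for authenticated attacks.

(c) If $\mathcal B$ and $\mathcal B'$, possibly equal, are confusable at every $(n,q)$, then no decoders satisfy (5) against both.

*Proof.* By (2), (3) and Pinsker's inequality, any $\widetilde S$ generated from $(M,Y_{\mathcal B}^{1:N})$ satisfies

$$\mathbb P[\widetilde S=S]\le\tfrac12+o(1).\tag{18}$$

(a) The coalition applies its forgery to each letter, and then runs the encoder on $\widetilde X^{1:N}$ to obtain $(\widetilde M,\widetilde S)$. By (8), $(\widetilde M,\widetilde S,\widetilde Y_{\mathcal A}^{1:N})\sim(M,S,Y_{\mathcal A}^{1:N})$. A reliable decoder thus outputs $\widetilde S$ with probability $1-o(1)$. By (18), this violates (4).

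(b) Given $M=\mu$, the samples form the $(N,q_\mu)$-source, where $q_\mu$ is the conditional distribution of $X^{1:N}$. Also, $S$ is independent of $Y_{[J]}^{1:N}$ given $(M,X^{1:N})$. The coalition applies a forgery that satisfies (8) at $(N,q_M)$. It then draws $\widetilde S$ from $p_{S|MX^{1:N}}(\cdot|M,\widetilde X^{1:N})$. We obtain $(M,\widetilde S,\widetilde Y_{\mathcal A}^{1:N})\sim(M,S,Y_{\mathcal A}^{1:N})$, and conclude as in (a).

(c) Each coalition applies its forgery from (9) at $(N,q_M)$ and draws $\widetilde S$ as in (b). Then

$$(M,S,\widetilde S,\widetilde Y_{[J]}^{1:N})\text{ under }\mathcal B\ \sim\ (M,\widetilde S,S,\widetilde Y_{[J]}^{1:N})\text{ under }\mathcal B'.$$

Suppose a decoder is correct against both attacks. Under the attack by $\mathcal B$, its output equals $S$ with probability $1-o(1)$, and also equals $\widetilde S$ with probability $1-o(1)$. This contradicts (18). ∎

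Lemma 4 gives the three zero-capacity statements and completes the proof of Theorem 1.

## VIII. Proof of Theorem 2

### A. Sufficiency

We may assume $C_s>0$. Fix passive schemes of positive rate.

(a) If $\mathcal B\subseteq\mathcal A$, the left side of (10) is zero and the right side is positive by (6). So $\mathcal B$ does not deceive $\mathcal A$ at $(1,p_X)$.

If $\mathcal A\setminus\mathcal B\in\mathbb A$, the passive decoder of $\mathcal A\setminus\mathcal B$ is a reliable decoder for $\mathcal A$ that no authenticated attack by $\mathcal B$ affects. By Lemma 4(b), there is some $(n,q)$ at which $\mathcal B$ does not deceive $\mathcal A$. Theorem 1(b) now applies.

(b) Taking $\mathcal B'=\mathcal B$ in (13) gives (7) for nonempty $\mathcal B$, and $[J]\in\mathbb A$ covers the empty set. Consider distinct $\mathcal B,\mathcal B'\in\mathbb B$.

If they are disjoint, then $\mathcal B\subseteq\mathcal B'^c$. As in (a), $\mathcal B$ does not deceive $\mathcal B'^c$ at $(1,p_X)$, so the two coalitions are not confusable there.

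If they intersect, the passive decoder of $(\mathcal B\cup\mathcal B')^c$ is correct against both. By Lemma 4(c), they are not confusable at some $(n,q)$. Theorem 1(c) now applies.

### B. A Worst-Case Source

Fix a participant $o\in[J]$, and let $X$ be a uniform bit. All arithmetic in the rest of this section is modulo 2.

For each minimal qualified set $\mathcal D$, using fresh randomness, give each $j\in\mathcal D$ a share $(r_j,w_j,s_j)\in\{0,1\}^3$. The shares are uniformly distributed subject to

$$\sum_{j\in\mathcal D}r_j+\sum_{\substack{i,j\in\mathcal D\\ i<j}}w_iw_j=X.\tag{19}$$

Call such a tuple a *sharing* of $X$. If $o\notin\mathcal D$, also give $o$ the *hints* $t_j+s_j$ for $j\in\mathcal D$, where

$$t_j\triangleq X+\sum_{i\in\mathcal D\setminus\{j\}}w_i.$$

The observation $Y_j$ consists of everything given to Participant $j$. This source has three properties.

*Recovery.* Every qualified set contains some $\mathcal D$, and computes $X$ from (19).

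*Privacy.* Let $\mathcal U\notin\mathbb A$. For each $\mathcal D$, choose $e\in\mathcal D\setminus\mathcal U$. Given $X$, all the bits of this sharing except $r_e$ are independent and uniform. The hint for $e$ is masked by $s_e$. Given the shares of $\mathcal D\setminus\{e\}$, each other hint is a function of $X+w_e$, which is uniform. So these shares and all the hints have a joint distribution that does not depend on $X$. Different sets $\mathcal D$ use independent randomness, and therefore $Y_{\mathcal U}$ is independent of $X$.

It follows that $S=X^{1:N}$ is a perfectly shared secret, with no communication. By (6), $C_s=1$.

*Overwriting.* Suppose that $o\notin\mathcal D$, and that a coalition contains $o$ and some $j\in\mathcal D$. It knows $t_j$. For any bit $\tilde x$, it can replace the share of $j$ by

$$(r_j+t_j+\tilde x,\ w_j+1,\ s_j).\tag{20}$$

The left side of (19) changes by $t_j+\tilde x+\sum_{i\ne j}w_i=X+\tilde x$, so it becomes $\tilde x$. All the bits other than the new $r_j$ remain independent and uniform. Hence, whatever the value of $X$, the resulting tuple is distributed exactly as a sharing of $\tilde x$.

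### C. Necessity

(a) Suppose that $\mathcal B\not\subseteq\mathcal A$ and $\mathcal A\setminus\mathcal B\notin\mathbb A$. Use the source above with $o\in\mathcal B\setminus\mathcal A$. The set $\mathcal A$ holds no hints.

Every $\mathcal D\subseteq\mathcal A$ meets $\mathcal B$ and omits $o$, so the coalition can overwrite its sharing with $\tilde x$ by (20). For every other $\mathcal D$, the set $\mathcal A$ holds a proper subset of the shares, and these are uniform for both values of $X$. Thus (11) holds. Proposition 1 and Lemma 4(b) give $C^{\rm det}=0$.

(b) Suppose that $o\in\mathcal B\cap\mathcal B'$ and $(\mathcal B\cup\mathcal B')^c\notin\mathbb A$, and use the source above with this $o$. Every $\mathcal D$ meets $\mathcal B\cup\mathcal B'$. When either coalition cheats, with target $\tilde x$, it acts as follows.

1. The members of $\mathcal B\cap\mathcal B'$ submit all zeros. In particular, no hint is revealed.
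2. If $\mathcal D$ meets both $\mathcal B$ and $\mathcal B'$, the remaining cheaters in $\mathcal D$ submit fresh uniform shares.
3. If $\mathcal D$ meets the cheating coalition but not the other one, then $o\notin\mathcal D$. The coalition overwrites this sharing with $\tilde x$ by (20).

Compare the attack by $\mathcal B$, with $X=x$ and target $x'$, to the attack by $\mathcal B'$, with $X=x'$ and target $x$. In both, the tuples submitted for different sets $\mathcal D$ are independent, and they have the following distributions.

- If $\mathcal D$ meets only $\mathcal B$, the tuple is a sharing of $x'$.
- If $\mathcal D$ meets only $\mathcal B'$, the tuple is a sharing of $x$.
- If $\mathcal D$ meets both, the shares in $\mathcal B\cap\mathcal B'$ are zero. The other shares are independent and uniform, because the honest ones form a proper subset of a sharing.

Thus (12) holds. Proposition 1 and Lemma 4(c) give $C^{\rm cor}=0$. ∎

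## IX. Proof of Theorem 3

### A. Coding Scheme

Assume $C_s>0$, and keep $\lambda,\epsilon,\mathbb F$ and $h_r$ from Section VII. The dealer runs a passive scheme on the main samples to obtain $(M_0,S)$. For each pair $(\mathcal A,\mathcal B)\in\mathbb A\times\mathbb B$, reserve fresh samples for two instances of the protocol of Theorem 4, called the *key instance* and the *tag instance*.

In the first round, the members of $\mathcal A\cap\mathcal B$ announce their samples of the key instance. The dealer ignores the announcements. Afterwards it draws independent uniform elements $r,u,u',c\in\mathbb F$ for this pair, and does the following.

1. It sends $\kappa\triangleq(r,u,u')$ through the key instance.
2. It sends $\tau\triangleq h_r(S)+u$ through the tag instance.
3. It publishes $c$ and $e\triangleq u'+cr+c^2u$.

The set $\mathcal A$ computes $\hat S$ with the passive decoder. For each $\mathcal B\in\mathbb B$, it decodes $\hat\kappa=(\hat r,\hat u,\hat u')$ from the *announced* samples of $\mathcal A\cap\mathcal B$ and the submitted samples of $\mathcal A\setminus\mathcal B$. It decodes $\hat\tau$ from the submitted samples. It outputs $\hat S$ if no decoding gives $\bot$ and, for every $\mathcal B$,

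$$e=\hat u'+c\hat r+c^2\hat u\qquad\text{and}\qquad\hat\tau=h_{\hat r}(\hat S)+\hat u.\tag{21}$$

Otherwise it rejects. For correction, $g$ runs this decoder for every $\mathcal B^c$ with $\mathcal B\in\mathbb B$, and outputs any result other than $\bot$.

### B. Coding Scheme Analysis

The rates and reliability follow as in Section VII-C. The key instances and the pairs $(c,e)$ are independent of the main part. The added variables depend on the main part only through the tags $\tau$, and no sample of a tag instance is announced. So the security argument of Section VII-C, applied to the tag instances, gives (2).

Fix $\mathcal A$ and an attack by $\mathcal B$, and consider the instances of the pair $(\mathcal A,\mathcal B)$. The value $\hat\kappa$ is determined by the authentic public string of the key instance, by honest samples, and by announcements made before $c$ was drawn. So $c$ is independent of $(\kappa,\hat\kappa)$. If $\hat\kappa\notin\{\kappa,\bot\}$, the first equation in (21) makes $c$ a root of a nonzero polynomial of degree at most two. This has probability at most $2\cdot2^{-\lambda}$.

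If $\hat\kappa=\kappa$, a wrong output implies

$$\hat S\ne S\quad\text{and}\quad h_r(\hat S)-h_r(S)=\hat\tau-\tau.\tag{22}$$

The variables $\hat S$ and $\hat\tau$ depend on the samples and the public string of this key instance only through the view of $\mathcal B$, since only members of $\mathcal B$ announce samples from it. By Theorem 4(ii), we may replace this view by an independent one at a cost of $\epsilon$. Then $(\hat S,\hat\tau)$ depends on $\kappa$ only through $(\tau,e)$.

For fixed $(S,c)$, the map $(r,u,u')\mapsto(r,\tau,e)$ is a bijection. Hence $r$ is uniform and independent of $(S,\tau,\hat S,\hat\tau)$. By (16), the event (22) has probability at most $\epsilon+\nu2^{-\lambda}$ in the original experiment. This proves detection.

Under (7), the decoder of $\mathcal B^c$ uses only honest announcements and honest submissions, so it outputs $S$ with probability $1-o(1)$. By detection, all the other decoders output $S$ or $\bot$ with probability $1-o(1)$. This proves correction. ∎

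## X. Concluding Remarks

For an honest dealer and cheaters who do not see the honest submissions, we determined when secret sharing from a finite memoryless source can detect or correct cheating. Detection never costs rate when it is possible, and neither does correction when the honest participants are qualified. A correlated source can nevertheless be weaker than secure channels, even if it shares every sample perfectly. One short authenticated announcement by the participants removes this weakness.

The results are stated relative to the passive capacity, which they do not determine. We do not know whether the conditions in Theorem 1(b) and (c) are decidable for general sources, and Example 2 shows that they cannot be truncated at a length that depends only on the alphabets. The constants in our transformation may be exponential in $J$. A dishonest dealer, and cheaters who see the honest submissions before choosing their own, are not covered.
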